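# THE ASYMPTOTES OF SLOW LEARNING IN TWO-PERSON SITUATIONS: A REPRESENTATION THEOREM FOR THE LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two linear learners play a finite game. More than a fraction κ of each player's reinforcements are uniformly random. We let the number of trials tend to infinity, and then let the learning parameters tend to zero in a fixed ratio. Allowing any finite number of responses, we determine exactly which sets of limit points can occur for the joint distribution of the two players' probabilities of a response class. For κ ≥ 1/2 there is always a single point mass. For κ < 1/2 the possible sets are the nonempty compact connected sets of distributions supported in one closed rectangle inside (κ/2, 1−κ/2)² with sides shorter than (1−2κ)/(1−κ). For rational games and a rational ratio, one computability condition must be added.

## 1. Introduction.

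Two subjects face each other for a long series of trials. On every trial each chooses one of finitely many responses and is then told which response would have been correct. The correct responses are drawn with probabilities depending on the two choices just made. In the linear model of Estes and Suppes [7], each subject then moves his response probabilities a fixed fraction, $\theta_A$ or $\theta_B$, of the way toward the correct response.

Estes and Suppes sought the asymptotic response probabilities, and especially predictions free of the learning parameters, which could be tested in experiments like those of [2]. With two responses per player they found one linear relation (their Theorem 9.11), and they found the asymptotes themselves when certain product terms cancel (Theorem 9.12). In general their moment equations do not close. Later work established the existence of asymptotes at fixed parameters under positivity conditions ([16], [19]). It also showed that, as learning becomes slow, every limit of the asymptotic distributions is invariant for the mean differential equation ([3], [9]; see also [20]). This leaves open which limits occur, and whether there is a limit at all.

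We answer this question for games with positive reinforcement probabilities and a fixed ratio of learning parameters. Suppose that a fraction $\kappa$ of each player's reinforcements is uniformly random, and put

$$\sigma(\kappa)=\frac{1-2\kappa}{1-\kappa}\quad(\kappa<\tfrac12),\qquad \sigma(\kappa)=0\quad(\kappa\ge\tfrac12).$$

In the slow-learning limit, the probability of any class of responses is confined to an interval of length $\sigma(\kappa)$. Our main result, Theorem 2.4, says that for one class per player this is the only law common to all games, apart from evident restrictions of range and topology. Strictly inside these bounds, every nonempty compact connected set of distributions is the exact set of limit points for some game. The value $\kappa=1/2$ is therefore a sharp threshold. At or above it, slow-learning asymptotes exist, and in rational games they are algebraic. Below it they may fail to exist, or may be any limit-computable number in the permitted range.

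The nearest theorems of this form concern infinite lattices: limit measures of cellular automata [12], ground states [10], and zero-noise limits of perturbed cellular automata [17]. We owe to these papers the form of the answer and the idea of following a path of measures with small steps. Their computations occupy unbounded regions of the lattice. Here the state space is compact and finite-dimensional, the drift is quadratic, and noise acts in every direction.

In finite dimensions, Braverman, Grigo and Rojas [6] show that a fixed amount of noise tends to make stationary distributions computable. Population protocols with finitely many equilibria compute algebraic numbers [4], and with prescribed initial conditions they compute the numbers generated by bounded polynomial differential equations [13]. Replicator dynamics in matrix games can approximate general flows [1]. None of these results identifies the stationary behavior selected as the noise vanishes. Our proof does so for polynomial diffusions as well (Corollary 8.3).

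The games we construct are very large and finely tuned. They use the whole table of correct responses, and not only the probabilities of winning. We claim nothing about typical games.

Section 3 proves that the conditions are necessary. Sections 4–7 prove that they are sufficient. The idea is that fluctuations near a very degenerate rest point supply a small parameter which stays nearly constant for a long time. This parameter drives a computation which is regularly erased and restarted, and which runs longer when learning is slower.

## 2. Basic Notions and the Representation Theorem.

**Definition 2.1.** In a *game*, each of the players A and B has a finite set of responses of the form $\{1,2\}\times(\text{a finite set})$. The first component of a response is its *label*. For each pair $(i,j)$ of responses, the game specifies probability vectors $c^A_{ij}$ and $c^B_{ij}$ on the responses of A and of B. The game is *rational* if all their entries are rational.

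If the players have $n_A$ and $n_B$ responses, the *noise level* is the largest $\kappa$ such that all entries of the $c^A_{ij}$ are at least $\kappa/n_A$ and all entries of the $c^B_{ij}$ are at least $\kappa/n_B$.

The payoff matrix of [7] consists of the pairs $(c^A_{ij}(i),c^B_{ij}(j))$.

**Definition 2.2.** The *linear model* of a game, with parameters $\theta_A,\theta_B\in(0,1)$, is the Markov chain of pairs $(p,q)$ of probability vectors which obeys the following axioms.

*Axiom 1.* Responses $i$ and $j$ are drawn independently from $p$ and $q$.

*Axiom 2.* Correct responses $i'$ and $j'$ are then drawn independently from $c^A_{ij}$ and $c^B_{ij}$.

*Axiom 3.* The next state is $\big((1-\theta_A)p+\theta_A\mathbf 1_{i'},\ (1-\theta_B)q+\theta_B\mathbf 1_{j'}\big)$.

We fix the ratio of the parameters by writing

$$\theta_A=\theta/a,\qquad \theta_B=\theta/b,\qquad a,b>0,\quad a+b=1.$$

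For a function of the state, $\mathcal D$ denotes its conditional mean increment divided by $\theta$. Put $G_A=\sum p_iq_jc^A_{ij}$ and $G_B=\sum p_iq_jc^B_{ij}$. Then

$$a\,\mathcal Dp=G_A-p,\qquad b\,\mathcal Dq=G_B-q. \tag{1}$$

We call $p=G_A(p,q)$, $q=G_B(p,q)$ the *matching equations*.

Let $\alpha$ and $\beta$ be the probabilities which $p$ and $q$ give to the label 1. When the noise level is positive, $(\alpha,\beta)$ has an asymptotic distribution $\mu_\theta$ (Theorem 3.1). The *limit set* of the game is the set of weak limit points of $\mu_\theta$ as $\theta\to0$. We measure distances between distributions by the Wasserstein metric for the $\ell^1$ norm.

**Definition 2.3.** A *continuum* is a nonempty compact connected set of distributions. It is *effective* if it is the set of cluster points of a computable sequence of finitely supported distributions with rational atoms and weights. A closed rectangle $I_A\times I_B$ is *$\kappa$-admissible* if it lies in $(\kappa/2,1-\kappa/2)^2$ and both its sides are shorter than $\sigma(\kappa)$.

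**Theorem 2.4.** *Fix $a\in(0,1)$ and $0\le\kappa<1/2$.*

(i) *A set $K$ of distributions is the limit set of some game with noise level greater than $\kappa$ if, and only if, $K$ is a continuum whose members are all supported in one $\kappa$-admissible rectangle.*

(ii) *If $a$ is rational, the game in* (i) *can be taken rational if, and only if, $K$ is also effective.*

(iii) *For each $\kappa$-admissible rectangle, a single family of games, indexed by $t\in[1,2]$ and with noise level greater than $\kappa$, realizes every continuum supported in that rectangle. Its response sets are fixed, and its probabilities are affine functions of $t$ with rational coefficients. Neither the family nor the choice of $t$ depends on $a$.*

(iv) *In a game with noise level at least $1/2$, the matching equations have exactly one solution, and the limit set consists of the corresponding point mass.*

## 3. General Theorems.

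We first prove the necessity statements and (iv). The convergence in the first theorem is classical ([16], [19]). We include a proof because we also need computability.

**Theorem 3.1.** *If the noise level is positive, the chain has a unique stationary distribution, to which it converges from every initial state. This distribution is continuous in $\theta$. For a rational game and rational $a$, it is computable from rational $\theta$.*

*Proof:* The transition operator $P$ averages finitely many contractions, with positive Lipschitz weights. Hence $\operatorname{Lip}(P\varphi)\le c\operatorname{Lip}(\varphi)+C\|\varphi\|_\infty$ with $c<1$, and the iterates of a Lipschitz function $\varphi$ are equicontinuous. Their maxima decrease to a limit $M$, and their minima increase to a limit $M'$.

Let $\psi$ be a subsequential limit of the iterates. Then $\max P^n\psi=M$ for every $n\ge0$. By positivity, $\psi=M$ at all $n$-step successors of some point. Letting $n\to\infty$, we find that $\psi=M$ at the fixed point of each contraction. The same argument gives the value $M'$ there. Thus $P^n\varphi$ converges uniformly to a constant.

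This proves uniqueness and convergence, and uniqueness implies continuity by compactness. In the rational case, take $\varphi$ to be a monomial and compute the polynomials $P^n\varphi$ until their oscillation is small. This computes the moments, and hence the distribution. Q.E.D.

The next argument is a form of the percolation bound for noisy circuits (compare [8]). The number $\sigma(\kappa)$ is the survival probability for site percolation on the binary tree.

**Theorem 3.2.** *Let the noise level be $\kappa>0$, and fix $a$. There is a compact set $\mathcal A$ of states which supports every limit point of the stationary distributions as $\theta\to0$. Its projections to $p$ and to $q$ have total variation diameter at most $\sigma(\kappa)$, and $\alpha,\beta\in[\kappa/2,1-\kappa/2]$ on $\mathcal A$.*

*Proof:* Consider the equations

$$ap'=G_A-p,\qquad bq'=G_B-q. \tag{2}$$

By stationarity and Taylor's formula, a limit distribution gives mean zero to the derivative of every smooth function along (2). It is therefore invariant. So it is supported on the intersection $\mathcal A$ of the forward images of the state space.

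Every point of $\mathcal A$ has a backward orbit in $\mathcal A$, along which

$$p(0)=\int_0^\infty a^{-1}e^{-\tau/a}\,G_A(p(-\tau),q(-\tau))\,d\tau,$$

and similarly for $q$. This gives the bounds on $\alpha$ and $\beta$.

Let $\delta$ be the larger of the two diameters. For two states in $\mathcal A$, the pairs of responses can be coupled to agree with probability at least $(1-\delta)^2$. When they disagree, a given player's correct responses can still be coupled to agree with probability $\kappa$. The integral formula now gives $\delta\le(1-\kappa)(2\delta-\delta^2)$, whence $\delta\le\sigma(\kappa)$. Q.E.D.

If $\kappa\ge1/2$, then $\mathcal A$ is one point. Since $\mathcal A$ is invariant and contains all rest points of (2), this proves Theorem 2.4(iv).

**Theorem 3.3.** *If the noise level is positive, the limit set is a continuum. If the game and $a$ are also rational, it is effective.*

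*Proof:* The limit set is the decreasing intersection of the compact connected sets $\overline{\{\mu_\theta:\theta<1/m\}}$.

In the rational case, run through all large $m$ and all rational $\theta<1/m$. For each, compute a distribution $\nu$ within $1/m$ of $\mu_\theta$, taken from a finite rational net depending only on $m$. List each pair $(m,\nu)$ at its first appearance. Each $m$ contributes finitely many terms. By continuity in $\theta$, the cluster set of the listed distributions is the limit set. Q.E.D.

Since $\sigma$ is strictly decreasing on $[0,1/2]$, Theorems 3.2 and 3.3 prove necessity in (i) and (ii). The following elementary result explains why the phenomena below do not appear in the two-response case computed in [7].

**Theorem 3.4.** *If each player has two responses and the noise level is positive, the conclusion of Theorem 2.4*(iv) *holds.*

*Proof:* The first matching equation expresses $\alpha/(1-\alpha)$ as a fractional linear function of $\beta/(1-\beta)$ with positive coefficients. This is a strict contraction in the logarithms of the odds. The same holds for the second equation. So there is one rest point, and the product of the two slopes there has modulus less than 1.

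Both diagonal entries of the Jacobian of (2) are negative everywhere. Hence the rest point is a sink, and Bendixson's criterion excludes periodic orbits. By the Poincaré–Bendixson theorem the sink attracts every orbit, so it carries the only invariant distribution. Q.E.D.

## 4. Register Systems.

We begin the construction with a discrete device whose time averages trace out a prescribed continuum.

**Definition 4.1.** A *register system* is a map $Q=Q_0+tQ_1$, where $Q_0,Q_1:\{-1,1\}^{N}\to\mathbb Z^{N}$. Its *run* at $t\in[1,2]$ is

$$y^0=0,\qquad y^{i+1}=y^i+Q\big(\operatorname{sgn}(y^i_1-\tfrac12),\dots,\operatorname{sgn}(y^i_N-\tfrac12)\big).$$

The run is *proper* if $|y^i_j-\frac12|\ge\frac16$ for all $i,j$. The *display* of $y$ is

$$\Big(\frac{y_1y_2}{1+y_1^2+y_2^2},\ \frac{y_3y_4}{1+y_3^2+y_4^2}\Big).$$

We write $\mathcal E_n$ for the empirical distribution of the first $n$ displays.

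A counter program is a register system. One uses a register for each counter and a zero-one register for each instruction, with the zero state standing for the start. Counter programs can carry out any computation [18].

**Lemma 4.2.** *There is a register system with the following property. For every continuum $K$ of distributions on $[0,\frac12]^2$, there is a $t\in[1,2]$, rational if $K$ is effective, such that the run is proper and*

(i) *the cluster set of $(\mathcal E_n)$ is $K$;*

(ii) $\sup_{n\le n'\le n^2}\operatorname{dist}(\mathcal E_n,\mathcal E_{n'})\to0$;

(iii) *the steps which change one of $y_1,\dots,y_4$ have density zero.*

*Proof:* Call a distribution *simple* if it is uniform on a finite list, with repetitions allowed, of displays of nonnegative integer vectors. Simple distributions are dense. Choose a sequence $\nu_n$ of them with cluster set $K$, computably if $K$ is effective.

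We first make the steps of this sequence small, as in [12]. Call $n$ *$m$-good* if $\nu_n$ can be joined to $\nu_{n+1}$ by steps shorter than $1/m$ through terms with indices in $[m,n+1]$. This condition can be checked from those terms.

For fixed $m$, all large $n$ are $m$-good. To see this, cover $K$ by finitely many open balls of radius $1/(4m)$ which meet $K$ and are centered at terms of index at least $m$. Since $K$ is connected, the centers are linked by steps shorter than $1/(2m)$. Every late term is within $1/(2m)$ of a center.

For each $n$, insert a chain for the largest $m\le n$ for which $n$ is $m$-good, if there is one. The new sequence, still written $\nu_i$, has cluster set $K$, and $\operatorname{dist}(\nu_i,\nu_{i+1})\to0$.

Encode this sequence by binary digits $\delta_1,\delta_2,\dots$. The first digit tells whether the others give the lists directly, or give a program for them followed by zeros. Use the second form when $K$ is effective. Put $t=1+2\sum_j\delta_j3^{-j}$.

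A program which knows $\delta_1,\dots,\delta_j$ knows an integer $I$ such that $3^jt-I$ lies in $[0,\frac13]$ or $[\frac23,1]$, according as $\delta_{j+1}$ is 0 or 1. In a special register it subtracts 1 a total of $I$ times, adds $t$ a total of $3^j$ times, tests the register, and undoes these steps in reverse order. All intermediate values are at most 0, since $t\ge1$. Thus the digits can be read in a proper run.

The system works in stages, and stage $i$ begins at a time $T_i$. The stage first installs the list for $\nu_i$ and a waiting time, which takes $C_i$ steps. It then repeats a *round* of fixed length $\Lambda_i$. A round loads each entry of the list into $y_1,\dots,y_4$, waits equally long at each, and restores its working counters. The waiting time is chosen so that waiting occupies all but a fraction $1/i$ of the round.

Each round also executes one instruction of a background program. That program reads the necessary digits, computes the data for stage $i+1$, and keeps an upper bound for the elapsed time. Before ending the stage, it idles long enough to ensure that

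$$T_{i+1}\ge T_i^2+i\,(T_i+C_{i+1}+\Lambda_{i+1}).$$

For $T_i\le n\le T_{i+1}$, all but $o(n)$ of the first $n$ steps are therefore waiting steps in complete rounds of stages $i-1$ and $i$. So $\operatorname{dist}(\mathcal E_n,\nu_i)\to0$ uniformly in this range, and (i)–(iii) follow. Q.E.D.

## 5. A Polynomial Field.

We now place this system in a differential equation which tolerates small errors and restarts itself. In this section and the next, $t$ is a value supplied by Lemma 4.2 whenever the run is mentioned.

A continuous path $z$ is an *$\eta$-solution* of $z'=f$ if $z(\tau)-\int^\tau f$ has oscillation at most $\eta$.

**Lemma 5.1.** *Let $z$ be a scalar $\eta$-solution of $z'=-A(\tau)(z-z^*(\tau))$, with rate $A\ge0$ and target satisfying $|z^*-c|\le\eta'$. Put $\chi=\exp(-\int_{\tau_0}^\tau A)$. Then*

$$|z(\tau)-c|\le\chi\,|z(\tau_0)-c|+(1-\chi)\eta'+\eta.$$

*Proof:* Use variation of constants. After integration by parts, the contribution of the error path $e$ is an average of the increments $e(\tau)-e(s)$, $\tau_0\le s\le\tau$. Q.E.D.

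We use the alternating updates of Branicky [5]; see also [11]. Extend $Q$ to be affine in each argument. For small $h>0$, consider

$$\begin{aligned}
c_1'&=1+c_2,\qquad c_2'=-c_1,\\
s_j'&=h^{-10}\big[(l_j-\tfrac12)(1-s_j^2)-h^3s_j\big],\qquad j\in\{1,\dots,N,+,-\},\\
\bar y'&=h^{-1}(1+s_+)^2\,\big(y+Q(s_1,\dots,s_N)-\bar y\big),\\
y'&=h^{-1}(1+s_-)^2\,(\bar y-y),
\end{aligned}$$

where $l_j=y_j$ for $1\le j\le N$ and $l_\pm=\pm c_1$. Write this system as $Y'=F(h,Y)$, with $y$ listed first. Let $D$ be its degree in $Y$.

**Lemma 5.2.** *For small $h$, let $Y$ be an $h^6$-solution on $[0,T]$, where $T\le4/h$ and $|Y(0)|\le h^6$. Then $Y=O(1/h)$. Moreover, if $y^{i+1}_j=y^i_j$, then $y_j(\tau)=y^i_j+O(h^2)$ for $\tau\in[2\pi i,2\pi(i+1)]\cap[0,T]$.*

*Proof:* It suffices to prove the bounds up to the first time that $|Y|$ reaches $h^{-2}$, since they show that this time is never reached. Clearly $c_1=\sin\tau+O(h^5)$.

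Put $\xi=l_j-\frac12$, and let $s^*\in(-1,1)$ solve $\xi(1-s^2)=h^3s$. Then $\xi s^*\ge0$ and $|\xi|(1-|s^*|)\le h^3/2$. The equation for $s_j$ has target $s^*$ and rate

$$h^{-10}\big(\xi(s_j+s^*)+h^3\big).$$

This rate is at least $h^{-7}/4$ while $|s_j|\le1+2h^6$. By Lemma 5.1, $|s_j|\le1+h^6$ throughout. The same lemma gives $s_j=\operatorname{sgn}\xi+O(h^3)$ whenever $|\xi|\ge1/10$ has held for the preceding time $h^6$. During the initial interval of length $h^6$, both $y$ and $\bar y$ move by $O(h^3)$.

Suppose that $y(2\pi i)$ is within $\delta\le1/30$ of $y^i$ in the maximum norm. During the next half period $s_-=-1+O(h^3)$, so $y$ moves by $O(h^3)$. Since the run is proper, after time $h^6$ the target of $\bar y$ is within $\delta+O(h^3)$ of $y^{i+1}$. The rate of $\bar y$ is at least $1/h$ on the middle third of this half period. Hence $\bar y$ ends within $\delta+O(h^3)$ of $y^{i+1}$.

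During the second half period, $\bar y$ moves by $O(h^3)$ and $y$ approaches it in the same way. The error thus grows by $O(h^3)$ per period, and there are $O(1/h)$ periods. Lemma 5.1 gives the bounds at intermediate times. Q.E.D.

We next make $h$ a function of the state. The variables are:

- a *clock* $u\in\mathbb R^2$;
- a vector $z=(x,g,o_1,o_2)$, where $x$ has the dimension of $Y$, $g$ is a *gate*, and $o=(o_1,o_2)$ is the *output*;
- a companion $\bar z_i$ for every coordinate $z_i$.

Write $w=(u,z,\bar z)\in\mathbb R^d$, and put

$$r_i=z_i^2+\bar z_i^2,\qquad \rho=|u|^2+\sum_i r_i(r_i-1)^2.$$

To the coordinates of $z$ we assign functions $f_i$ by

$$\begin{aligned}
f_x&=\rho^SF(\rho,\rho^{-S}x)-\rho^{-DS-10}x^{2D+1}-\rho^{-B}g^2x,\\
f_g&=\rho^{-4B}\big(\rho^{2B}-2(\rho^{2B}+u_1^2)g\big),\\
f_{o_1}&=\rho^{-2S-1}\big(x_1x_2-(\rho^{2S}+x_1^2+x_2^2)o_1\big),
\end{aligned}$$

and similarly $f_{o_2}$, using $x_3,x_4$. Powers of $x$ are taken coordinatewise. Let $W$ be the field

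$$\begin{aligned}
u'&=\rho\,(-u_2,u_1)-\rho^ku,\\
z_i'&=\bar z_i^{\,2}f_i+\rho^{-L}(1-r_i)z_i,\\
\bar z_i'&=-z_i\bar z_if_i+\rho^{-L}(1-r_i)\bar z_i.
\end{aligned}$$

The terms containing $f_i$ do not change $r_i$.

Choose a rational $\rho_*$ such that $|u|^2+\sum r_i(r_i-1)\ge1$ when $\rho\ge\rho_*/2$. Choose a simplex $\Omega\subset\mathbb R^d$, with rational vertices and barycenter 0, on whose boundary $\rho\ge2\rho_*$. Finally, put

$$V=\rho^{2k}\big(W-(\rho/\rho_*)^{k'}w\big).$$

The integers $S,B,L,k,k'$ are chosen in this order, each sufficiently large in terms of its predecessors and independently of $t$. In particular, every $\rho^{L-1}f_i$ is a polynomial. So $V$ is a polynomial in $w$ and $t$ with rational coefficients, and it is affine in $t$. Put

$$\Phi=\tfrac12|u|^2+\tfrac14\sum(r_i-1)^2,\qquad \Psi=\rho^{3k}|u|^2+\rho^{2k-L}\sum r_i(r_i-1)^2.$$

**Lemma 5.3.** *Uniformly for $t\in[1,2]$:*

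(i) *$V$ points strictly inward across every facet of $\Omega$;*

(ii) *$\nabla\Phi\cdot V\le-\Psi/2$, and on bounded sets $\Psi\ge c\rho^{3k+1}\ge c'(|V|^2+|V'|^2)$, where $V'$ is the Jacobian;*

(iii) *for small $\rho>0$, we have $|f_i|\le C\rho^{1-L}$, and $z_if_i\le-1$ whenever $|z_i|\ge2/3$.*

*Proof:* For large $k'$, the last term of $V$ dominates on $\partial\Omega$. This gives (i).

Direct differentiation gives

$$\nabla\Phi\cdot V=-\Psi-\rho^{2k}(\rho/\rho_*)^{k'}\Big(|u|^2+\sum r_i(r_i-1)\Big).$$

The bound $\Psi\ge c\rho^{3k+1}$ on bounded sets is immediate. The last term is negative for $\rho\ge\rho_*/2$, and elsewhere it is at most $\Psi/2$ if $k'$ is large. Also $V$ is divisible by $\rho^{2k-L}$, and $2(2k-L-1)\ge3k+1$. This proves (ii).

For small $\rho$ all coordinates are bounded, which gives the first part of (iii). When $|x_i|\ge2/3$, the second term of $f_{x_i}$ dominates the first, and the third has the same sign as the second. The equations for $g$ and $o$ have targets in $[-\frac12,\frac12]$ and rates at least $1/\rho$. Q.E.D.

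**Lemma 5.4.** *Let $w$ be an $h^{k/3}$-solution of $w'=h^{-2k}V(w)$ on $[0,T]$, where $h^{-3/2}\le T\le h^{-3}$. Suppose that initially*

$$\rho=h,\qquad |r_i-1|\le3h^{k/2},\qquad |z_i|\le0.95\quad\text{for all }i. \tag{3}$$

*Then, as $h\to0$, the empirical distribution of the output over $[0,T]$ is within $o(1)$ of $\mathcal E_{\lfloor1/(2h)\rfloor}$, uniformly over such paths.*

*Proof:* Call a quantity *tiny* if it is $O(h^{k/6-J})$, with $J$ independent of $k$. By the choice of $k$, tiny quantities are smaller than all the other powers of $h$ needed below.

While $h/2\le\rho\le2h$, the speed $h^{-2k}|V|$ is $O(h^{-L})$. The chain rule for a fixed polynomial therefore holds along the path with total error $O(h^{k/3-L-3})$. The derivative of $(r_i-1)^2$ along the field is at most $O(h^k)$, and that of $|u|^2$ is $O(h^k)$. Hence $r_i-1$, $|u|^2-h$ and $\rho-h$ remain tiny on all of $[0,T]$.

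It follows that the path solves, with tiny error,

$$u'=h(-u_2,u_1),\qquad z_i'=(1-z_i^2)f_i,$$

where $\rho$ is replaced by $h$ in $f_i$. By Lemma 5.3(iii), $|z_i|\le0.96$ throughout, so $1-z_i^2\ge1/20$. Up to a tiny error, $u_1=h^{1/2}\cos(h\tau+\phi)$. Let $\tau_j$ be the zeros of this cosine. They are $\pi/h$ apart.

Call $|\tau-\tau_j|\le h^{B/2-2}$ a *reset interval*, and consider those contained in $[0,T]$. The gate has rate at least $h^{-2B}/10$. Its target is at least $1/4$ when $|\tau-\tau_j|\le h^{B-1}$, and at most $h^B$ outside the middle halves of the reset intervals. By Lemma 5.1, $g\ge1/5$ on $[\tau_j,\tau_j+h^{B-1}]$, and $|g|\le2h^B$ between reset intervals.

Over a reset interval, the last term of $f_x$ thus has integrated rate at least $c/h$. The other terms contribute $O(h^{B/2-DS-12})$ in all. For large $B$, Lemma 5.1 gives $|x|\le h^{S+6}$ at the end of the interval.

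Between reset intervals put $Y=h^{-S}x$. As long as $|Y|\le h^{-2}$, its drift differs from $F(h,Y)$ by

$$O\big(h^{2S-2D-14}+h^{DS-4D-12}+h^{B-2}\big)=O(h^8).$$

So Lemma 5.2 applies, and $|Y|$ never reaches $h^{-2}$. The system performs $1/(2h)+O(1)$ steps of the run before the next reset.

The output has the display as its target, with rate at least $1/(20h)$. Consider a period in which $y_1,\dots,y_4$ are unchanged. After its first $h^{1/2}$ units of time, the output is within $O(h)$ of the correct display. By Lemma 4.2(iii), the other periods form a vanishing fraction of the whole. Finally, $[0,T]$ contains at least $ch^{-1/2}$ intervals between resets, so the incomplete ones may be ignored. Q.E.D.

## 6. A Limit Theorem for Stationary Processes.

We show that small noise itself supplies the initial conditions (3).

**Definition 6.1.** Consider a family of stationary adapted processes $(w_n)$ in $\mathbb R^d$, indexed by small $\theta$. Write $\Delta w=w_{n+1}-w_n$, and let $E_n$ denote expectation given the past. The family *follows $V$* if, for positive constants $c,C$ independent of $\theta$,

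(i) $|w_n|\le C$ and $E_n|\Delta w|^3\le C\theta^3$;

(ii) $E_n\Delta w=\theta(V(w_n)+R_n)$, where $E|R_n|\le C\theta$;

(iii) the matrix $\Sigma=\theta^{-2}E_n[\Delta w\,\Delta w^{\mathsf T}]$ satisfies $\Sigma\ge cI$ on an event $\mathcal G$ whose probability tends to 1.

**Theorem 6.2.** *Let $t$ be chosen for $K$ as in Lemma 4.2, and suppose that a family follows $V$. Put $h_0=\theta^{1/(3k+1)}$. Then the distribution of the output is within $o(1)$ of $\mathcal E_{\lfloor1/h_0\rfloor}$. In particular, its set of limit points as $\theta\to0$ is $K$.*

*Proof:* Stationarity and Taylor's formula give, for smooth $\varphi$,

$$E[\nabla\varphi\cdot V]+\tfrac\theta2E[\operatorname{tr}(\Sigma\nabla^2\varphi)]=O\big(\theta\|\nabla\varphi\|+\theta^2\|\nabla^3\varphi\|\big), \tag{4}$$

where the norms are suprema over the ball in (i). We use three test functions.

First take $\varphi=\Phi$. Lemma 5.3 gives

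$$E\Psi=O(\theta),\qquad E\rho^{3k+1}=O(h_0^{3k+1}). \tag{5}$$

Next take $\varphi=(\delta^2+|u|^2)^{1/2}$. This function is convex, and its Hessian in $u$ is at least $c/\delta$ on $|u|\le\delta$. Also $|\nabla\varphi\cdot V|\le C\rho^{3k+1/2}$, which has mean $O(\theta h_0^{-1/2})$. Taking $\delta=\epsilon h_0^{1/2}$, we obtain

$$\limsup_{\theta\to0}P(|u|\le\epsilon h_0^{1/2})\le C\epsilon.$$

Together with (5), this shows that $\log(\rho/h_0)$ is bounded in probability. By (5) again, with probability tending to 1,

$$\sum r_i(r_i-1)^2\le\rho^k. \tag{6}$$

The third test function keeps each companion $s=\bar z_i$ away from zero. Its drift is $\rho^{2k}\Lambda s$, where

$$\Lambda=\rho^{-L}(1-r_i)-z_if_i-(\rho/\rho_*)^{k'}.$$

For small $\rho$ and $|s|\le1/2$, we claim that

$$\Lambda\ge\tfrac14-C\rho^{-2L}r_i(r_i-1)^2. \tag{7}$$

If $|z_i|\le2/3$, then $r_i\le25/36$ and the first term of $\Lambda$ dominates. Otherwise use $-z_if_i\ge1$, $r_i\ge4/9$, and

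$$\rho^{-L}|r_i-1|\le\tfrac12+\tfrac12\rho^{-2L}(r_i-1)^2.$$

This proves (7). By (5), the event that $\rho$ is too large for (7) has probability $O(\theta)$. Splitting at $\rho=h_0^2$ also gives

$$E[\rho^{2k-2L}r_i(r_i-1)^2]\le h_0^{-2L}E\Psi+Ch_0^{4k-4L}=O(\theta h_0^{-2L}).$$

Let $\chi\ge0$ be smooth, equal to 1 on $[-\frac13,\frac13]$, and zero outside $[-\frac12,\frac12]$. Put $\delta=h_0^{k/2}$, and take $\varphi'(s)=\chi(s)s/\sqrt{\delta^2+s^2}$. Then $\varphi''\ge(c/\delta)\mathbf 1_{|s|\le\delta}-C$ and $\varphi'''=O(\delta^{-2})$. From (4) and (7),

$$\delta\,E\big[\rho^{2k};\ \delta\le|s|\le\tfrac13\big]+\frac\theta\delta\,P(|s|\le\delta,\ \mathcal G)=O(\theta h_0^{-2L}).$$

Since $k>4L$ and $\log(\rho/h_0)$ is bounded in probability, it follows that $P(|s|\le1/3)\to0$. Together with (6), this shows that (3) holds with probability tending to 1, where $h=\rho(w_0)$.

Now place $w_n$ at time $n\theta$, and interpolate linearly over an interval of length $T_0=h_0^{-2k-2}$. We estimate the oscillation of $w-\int V(w)$. By Doob's inequality, the martingale part contributes

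$$O(\sqrt{\theta T_0})=O(h_0^{(k-1)/2})$$

in mean. The terms $R_n$ and the interpolation contribute $O(\theta T_0)$. After time is multiplied by $h^{2k}$, the path therefore satisfies the hypotheses of Lemma 5.4 with probability tending to 1.

On that event the empirical distribution of the output is close to $\mathcal E_{\lfloor1/(2h)\rfloor}$. By Lemma 4.2(ii), it is close in probability to $\mathcal E_{\lfloor1/h_0\rfloor}$. By stationarity, its expectation differs by $o(1)$ from the distribution of the output. The last assertion follows from Lemma 4.2(i). Q.E.D.

## 7. Construction of the Games.

It remains to find a game in which some function of the players' probabilities follows $V$. An approximate embedding of $V$ will not do, because Definition 6.1 allows a drift error of only $O(\theta)$. From the preceding sections we keep $V,\Phi,\rho,\Omega,d,k,t$ and the output coordinates. The other letters are free again.

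Let $\kappa_0<1/2$ be the prescribed noise bound, and let $I_A\times I_B$ be $\kappa_0$-admissible. Choose a rational $\kappa\in(\kappa_0,1/2)$ for which the rectangle is still admissible. Put

$$m=\sigma(\kappa),\qquad \zeta=1-2\kappa.$$

Then $(1-\kappa)m=\zeta$ and $(1-\kappa)(1-m)=\kappa$.

Choose a rational $\tau_A\in[0,1]$ such that

$$I_A\subset(l_A,l_A+m),\qquad l_A=\kappa/2+(1-\kappa-m)\tau_A,$$

and choose $\tau_B,l_B$ likewise. By Bernstein approximation there is a rational polynomial $\gamma$, strictly increasing on $[0,\frac12]$, with the following two properties. The functions $\gamma(o_1)$ and $\gamma(o_2)$ take values in $(0,1)$ on $\Omega$. The image of $[0,\frac12]^2$ under

$$\Gamma(o)=\big(l_A+m\gamma(o_1),\ l_B+m\gamma(o_2)\big)$$

contains $I_A\times I_B$.

A *letter* is a vertex of $\Omega$, and a *word* is a sequence $s=(s_1,\dots,s_\ell)$ of letters. Each point of $\Omega$ is the mean of exactly one distribution on letters. For $\lambda$ slightly less than 1, put

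$$\dot s_j=(1,\lambda^{-j}s_j)\in\mathbb R^{1+d}.$$

For $\ell\ge\deg V$, let $\hat V$ be the symmetric $\ell$-linear map on $\mathbb R^{1+d}$ with $\hat V((1,w)^{\otimes\ell})=V(w)$. Differentiation gives

$$\hat V\big((0,v)\otimes(1,w)^{\otimes(\ell-1)}\big)=\ell^{-1}V'(w)v. \tag{8}$$

Write $\hat V(s)=\hat V(\dot s_1\otimes\dots\otimes\dot s_\ell)$. Define $\hat\gamma_A(s)$ and $\hat\gamma_B(s)$ in the same way from $\gamma(o_1)$ and $\gamma(o_2)$. Put

$$\phi(s)=\frac1\ell\sum_j\lambda^{-j}s_j+\varepsilon\hat V(s).$$

At $\lambda=1$, these multilinear maps evaluate each monomial by sampling letters without replacement. They therefore differ by $O(1/\ell)$ from the original polynomials evaluated at the mean letter. Fix a large $\ell$. By Lemma 5.3(i), for all sufficiently small $\varepsilon>0$ every $\phi(s)$ is interior to $\Omega$. Also $\hat\gamma_A(s),\hat\gamma_B(s)\in(0,1)$. Given $\varepsilon$, these strict conditions persist for some rational $\lambda<1$ with $\lambda^{-\ell}\le2$. We take $\varepsilon$ rational. All choices are uniform in $t$.

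**Definition 7.1.** A response of either player is a label together with a word or one of $n_0$ *blanks*. Given the two responses, a provisional law for A's correct response is as follows. With probability $\kappa$, take a uniform blank and a uniform label. Otherwise apply the appropriate rule:

(i) If both responses are blanks, take a uniform blank, with label 1 with probability $\tau_A$.

(ii) If exactly one response is a word $s$, take $s$, with label 1 with probability $\hat\gamma_A(s)$.

(iii) If both are words, call them $s,s'$ in random order. Draw a letter $s_0$ with mean $\phi(s')$, and form $(s_0,s_1,\dots,s_{\ell-1})$. Replace each of its letters independently, with probability $1-\lambda$, by a uniform letter. Take label 1 with probability $\hat\gamma_A(s)$.

The law $c^A$ is the provisional law plus

$$\eta\,\big(1-m^{-2}\mathbf 1\{\text{both responses are words}\}\big)\,(U_{\rm word}-U_{\rm blank}),$$

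where the two $U$'s are uniform on labelled words and on labelled blanks. The law $c^B$ is defined in the same way from $\tau_B$ and $\hat\gamma_B$.

Rule (iii) gives every labelled word positive probability. So for a sufficiently small rational $\eta>0$, every $c^A_{ij}$ and $c^B_{ij}$ dominates

$$\eta U_{\rm word}+(\kappa-\eta)U_{\rm blank}.$$

Require also that $\eta<\min(\kappa m,\kappa-\kappa_0)$ and $n_0\ge(d+1)^\ell/\eta$. The noise level is then at least $\kappa-\eta>\kappa_0$. All probabilities are affine in $t$ with rational coefficients.

The blanks make random reinforcement act almost always as an erasure. The signed term cancels its remaining effect when both players use words with probability $m$.

**Theorem 7.2.** *If $\varepsilon$ is small enough, the following holds for every $a\in(0,1)$ and $t\in[1,2]$. There is a function $\tilde w$ of the state such that the stationary processes $\tilde w_n$ follow $V$, after $\theta$ is multiplied by a positive constant. Moreover, if $\tilde o$ is the output of $\tilde w$, then $(\alpha,\beta)-\Gamma(\tilde o)\to0$ in probability.*

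*Proof:* Constants $C$, and those implied by $O$, are independent of $\varepsilon,\lambda,\eta,a,t,\theta$. Constants $C_*$ may depend on everything except $\theta$. We write $\|\cdot\|$ for the stationary $L^2$ norm.

*Moment equations.* For $0\le j\le\ell$, put

$$x_j=m^{-1}\sum_{\text{words }s}p(s)\,\dot s_1\otimes\dots\otimes\dot s_j,$$

where $p(s)$ is summed over the two labels. For $j\ge1$, put $x^{(j)}=m^{-1}\sum_sp(s)\lambda^{-j}s_j$. This vector is a component of $x_j$. Put also

$$v_A=\hat V(x_\ell),\qquad x^{(0)}=\frac1\ell\sum_{j\ge1}x^{(j)}+\varepsilon v_A,\qquad \psi_A=(x_0,x^{(0)}).$$

Define $y_j,y^{(j)},v_B,\psi_B$ in the same way from $q$, and write $v=(v_A,v_B)$.

By (1) and Definition 7.1, $a\mathcal Dx_j=G_j-x_j$ and $b\mathcal Dy_j=G_j-y_j$. Here, with $\xi=x_0-1$ and $\upsilon=y_0-1$,

$$G_0=1+(\kappa-\eta/m)(\xi+\upsilon)-(\zeta+\eta/m)\xi\upsilon, \tag{9}$$

and for $j\ge1$,

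$$\begin{aligned}
G_j={}&\kappa(x_j+y_j)+\tfrac\zeta2(\psi_B\otimes x_{j-1}+\psi_A\otimes y_{j-1})\\
&-\zeta(\upsilon x_j+\xi y_j)+\tfrac\eta m(1-x_0y_0)(1,0)^{\otimes j}.
\end{aligned} \tag{10}$$

The component of (10) corresponding to $x^{(j)}$ is

$$\kappa(x^{(j)}+y^{(j)})+\tfrac\zeta2(y_0x^{(j-1)}+x_0y^{(j-1)})-\zeta(\upsilon x^{(j)}+\xi y^{(j)}). \tag{11}$$

Let $\pi_1,\dots,\pi_\ell$ be probabilities proportional to $\ell,\ell-1,\dots,1$. Put

$$w=\sum_j\pi_j(ax^{(j)}+by^{(j)}),\qquad \omega=(1,w),$$

$$e_j=(e_j^A,e_j^B)=(x_j-\omega^{\otimes j},\ y_j-\omega^{\otimes j}),\qquad f_j=e_j^A+e_j^B,$$

and let $e=(e_0,\dots,e_\ell)$. Note that $|v|\le2|V(w)|+C|e|$.

With $\pi_{\ell+1}=0$ we have $\pi_j-\pi_{j+1}=\pi_1/\ell$. So (11) telescopes, and

$$\mathcal Dw=\zeta\pi_1\varepsilon(v_A+v_B)-\zeta f_0w+O\big(|e_0|(|e|+\varepsilon|v|)\big). \tag{12}$$

In particular, $\mathcal Dw=O(|e_0|+\varepsilon|v|)$.

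*The errors are small.* We apply $E\mathcal D=0$ to a succession of quadratic functions. In each case the second-order Taylor term is at most $C_*\theta$.

Since $\xi,\upsilon\ge-1$, we have $-\xi\upsilon(\xi+\upsilon)\le\xi^2+\upsilon^2$. Hence (9), together with $2\kappa+\zeta=1$, gives

$$\tfrac12\mathcal D(a\xi^2+b\upsilon^2)\le-(\eta/m)(\xi^2+\upsilon^2)+C_*\theta.$$

Thus $\|e_0\|\le C_*\sqrt\theta$.

Let $\delta$ be the list of the $2\ell$ vectors $x^{(j)}-w$ and $y^{(j)}-w$, for $j\ge1$. Up to $O(|e_0|+\varepsilon|v|)$, formula (11) applies an irreducible stochastic matrix to the vectors $x^{(j)},y^{(j)}$. Its invariant weights are $\pi_j/2$. Its Dirichlet form is at least $c|\delta|^2$, because $w$ is a convex combination of these vectors. Applying stationarity to

$$\sum_j\pi_j\big(a|x^{(j)}-w|^2+b|y^{(j)}-w|^2\big)$$

therefore gives $\|\delta\|\le C_*\sqrt\theta+C\varepsilon\|v\|$.

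For $j\ge1$, formula (10) gives

$$a\mathcal De_j^A=\kappa(e_j^A+e_j^B)-e_j^A+O(|e_{j-1}|+|e_0|+|\delta|+\varepsilon|v|+\theta),$$

and likewise for B. Since $2\kappa<1$, stationarity of $a|e_j^A|^2+b|e_j^B|^2$ and induction on $j$ give $\|e\|\le C_*\sqrt\theta+C\varepsilon\|v\|$. For small $\varepsilon$, it follows that

$$\|e\|^2\le C_*\theta+C\varepsilon^2E|V(w)|^2. \tag{13}$$

*Removal of the linear errors.* The drift (12) still contains errors of order $\sqrt\theta$. We remove them by the method of perturbed test functions [15]. Let $\mathcal N$ denote any quantity which is

$$O\big(\theta+|e|^2+\varepsilon^2|V(w)|^2+\varepsilon^2|V'(w)|^2\big).$$

Let $P(w)$ denote a polynomial with bounded coefficients, which may change from line to line.

Put $z_j=ax_j+by_j$. The increments of $z_j$ are $O(\theta)$, and $w$ is a linear function of $z_\ell$. Expanding (9) and (10), we find

$$\mathcal Dz_0=-(\zeta+2\eta/m)f_0+\mathcal N, \tag{14}$$

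$$\mathcal Dz_j=\zeta(\omega\otimes f_{j-1}-f_j)+\zeta\,(0,g)\otimes\omega^{\otimes(j-1)}+f_0P(w)+\mathcal N, \tag{15}$$

where $g=x^{(0)}+y^{(0)}-2w=O(|e|+\varepsilon|V(w)|)$. Define

$$H=\sum_{j=1}^\ell\hat V\big(\omega^{\otimes(\ell-j)}\otimes(z_j-\omega^{\otimes j})\big).$$

In $\mathcal DH$, the first terms of (15) telescope to $-\zeta\hat V(f_\ell)+\zeta f_0V(w)$. By (8) and symmetry, the second terms contribute a multiple of $V'(w)g$. Differentiating the subtracted tensors $\omega^{\otimes j}$ likewise contributes a multiple of $V'(w)\mathcal Dw$. Differentiating the other factors contributes $O(|e||\mathcal Dw|)=\mathcal N$. Hence

$$\varepsilon\,\mathcal DH=-\varepsilon\zeta\hat V(f_\ell)+f_0P(w)+\mathcal N.$$

Now $v_A+v_B=2V(w)+\hat V(f_\ell)$. With $\varepsilon'=2\zeta\pi_1\varepsilon$, formula (12) therefore gives

$$\mathcal D(w+\varepsilon\pi_1H)=\varepsilon'V(w)+f_0P(w)+\mathcal N.$$

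Using this last polynomial $P$, define

$$\tilde w=w+\varepsilon\pi_1H+\frac{(z_0-1)P(w)}{\zeta+2\eta/m}.$$

By (14), the added term cancels $f_0P(w)$. Also $\tilde w-w=O(|e|)$, so $\varepsilon'(V(\tilde w)-V(w))=\mathcal N$. Consequently

$$\mathcal D\tilde w=\varepsilon'V(\tilde w)+R,\qquad R=\mathcal N.$$

Replacing $w$ by $\tilde w$ in $V$ and $V'$ costs $O(|e|)$. For small $\varepsilon$, (13) and Lemma 5.3(ii) thus give

$$\|e\|^2+E|R|\le C_*\theta+C\varepsilon^2E\rho(\tilde w)^{3k+1}.$$

On the other hand, stationarity of $\Phi(\tilde w)$ gives

$$\varepsilon\,E\rho(\tilde w)^{3k+1}\le C\,E|R|+C_*\theta.$$

For small $\varepsilon$, these two inequalities imply

$$\|e\|^2+E|R|+E\rho(\tilde w)^{3k+1}\le C_*\theta. \tag{16}$$

This proves (i) and (ii) of Definition 6.1, with step $\varepsilon'\theta$.

*Nondegeneracy.* Hold the two responses and B's correct response fixed. Change A's correct response from the constant word on a letter $s$ to the constant word on a letter $s'$. This leaves $\Delta z_0$ unchanged. It changes $\Delta\tilde w$ by

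$$\theta\Big[m^{-1}\sum_j\pi_j\lambda^{-j}\,(s'-s)+O(\varepsilon+|z_0-1|+\theta)\Big].$$

The differences of letters span $\mathbb R^d$, and $z_0\to1$ in probability. Every correct response has conditional probability bounded below independently of $\theta$. For small $\varepsilon$, this proves (iii).

*The labels.* Definition 7.1 and the identities $(1-\kappa)(2-m)=1$ and $(1-\kappa)(1-m)^2=1-\kappa-m$ give

$$a\mathcal D\alpha=l_A+m\gamma(o_1)-\alpha+O(|e|),$$

where $o_1$ is the first output coordinate of $w$. By (12) and (16), $\mathcal D\gamma(o_1)\to0$ in $L^2$. Stationarity of $(\alpha-l_A-m\gamma(o_1))^2$ now shows that its mean tends to zero. The same holds for B, and $\tilde w-w\to0$ in probability. Q.E.D.

*Proof of Theorem 2.4:* Section 3 proved necessity and (iv). Let $K$ be a continuum supported in $I_A\times I_B$. The map $\Gamma$ is a computable homeomorphism of $[0,\frac12]^2$ onto a rational rectangle containing $I_A\times I_B$. So $K$ is the image under $\Gamma$ of a continuum $K_0$, which is effective if $K$ is.

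Choose $t$ for $K_0$ by Lemma 4.2. By Theorems 6.2 and 7.2, the game of Definition 7.1 has limit set $K$ for every $a$. The game is rational when $t$ is. Only $t$ depends on $K$, which proves (iii). Q.E.D.

## 8. Applications.

We return first to the mean response probabilities studied in [7]. The *slow-learning asymptote* of player A is

$$\lim_{\theta\to0}\ \lim_{n\to\infty}E\alpha_n,$$

when this limit exists. A number is *limit-computable* if it is the limit of a computable sequence of rationals.

**Corollary 8.1.** *Fix a rational $a$, and consider rational games.*

(i) *At noise level at least $1/2$, the slow-learning asymptote exists and is algebraic.*

(ii) *For $0\le\kappa<1/2$, the slow-learning asymptotes of games with noise level greater than $\kappa$ are exactly the limit-computable numbers in $(\kappa/2,1-\kappa/2)$. There are also such games with no slow-learning asymptote.*

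*Proof:* The unique solution of a rational system of polynomial equations and inequalities is algebraic. This gives (i).

In (ii), necessity follows from Theorems 3.1 and 3.2. For sufficiency, apply Theorem 2.4 to the point mass at $(\xi,\frac12)$, where $\xi$ is the given number. For the last assertion, apply it to the set of these point masses as $\xi$ ranges over a short rational interval. Q.E.D.

The construction does not depend on the linear model having infinitely many states. In the *$N$-element pattern model*, each player has $N$ elements, each conditioned to a response. On a trial he samples one element uniformly, makes its response, and reconditions it to the correct response.

**Corollary 8.2.** *For the game constructed for $K$ in Section 7, the stationary distributions of $(\alpha,\beta)$ in the pattern model have limit set $K$ as $N\to\infty$.*

*Proof:* The chain is finite and irreducible. It satisfies (1) with $a=b=\frac12$ and $\theta=1/(2N)$, and its increments are $O(\theta)$. Changing A's correct response has the same effect on the increment as in the linear model. These are the only properties of the model used in Theorem 7.2. Finally, the index $\lfloor1/h_0\rfloor$ of Theorem 6.2 takes every large integer value as $N$ varies. Q.E.D.

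**Corollary 8.3.** *Let $V$ be the polynomial field of Section 5, whose dimension and degree bound are fixed. For every continuum $K$ of distributions on $[0,\frac12]^2$ there is a $t\in[1,2]$, rational if $K$ is effective, with the following property. The diffusion*

$$dX=V(X)\,d\tau+\sqrt\theta\,dB$$

*has a unique stationary distribution for small $\theta$, and the output marginals of these distributions have limit set $K$ as $\theta\to0$.*

*Proof:* Let $\mathcal L$ be the generator. The formula for $\nabla\Phi\cdot V$ in Lemma 5.3 gives

$$\mathcal L\Phi\le-c\,\mathbf 1_{\rho>1}+C\theta$$

for small $\theta$. A smooth diffusion with nondegenerate additive noise and a proper Lyapunov function of this kind has a unique stationary distribution [14]. Integrating the inequality along the process gives $P(\rho>1)=O(\theta)$.

Let $\chi:\mathbb R^d\to\mathbb R^d$ be smooth, compactly supported, and equal to the identity on $\{\rho\le2\}$. Put $w_n=\chi(X_{n\theta})$. By Itô's formula,

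$$\Delta w=\theta\,\mathcal L\chi(X_{n\theta})+\sqrt\theta\,\chi'(X_{n\theta})\big(B_{(n+1)\theta}-B_{n\theta}\big)+O(\theta^2),$$

where the error is measured in conditional $L^3$. On $\{\rho\le1\}$ we have $\mathcal L\chi=V$ and $\chi'=I$. Thus these processes follow $V$, and Theorem 6.2 applies. Q.E.D.
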